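\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\journal{~}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of Exact Recovery in Individual-heterogeneous sub-Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the individual-heterogeneous sub-Gaussian mixture model, every observation is a noisy positive multiple of its cluster center. Qing showed that spectral clustering with the hollowed Gram matrix recovers all labels in this model, by appealing to the leave-one-out and leave-two-out theory of Cai, Li, Chi, Poor and Chen. We give a short, self-contained proof of this theorem, with its full dependence on all parameters. The proof consists of a deterministic inequality for spectral projectors, one net bound, and a counting argument for $K$-means. It also removes the incoherence parameter and two of the three sample size conditions, and it needs less separation between the centers.
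\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Spectral clustering embeds a data set by means of a few eigenvectors and then groups the embedded points. A bound on the eigenspace in spectral norm can show that most points are grouped correctly. Exact recovery is harder, because every row of the eigenvector matrix must be controlled, and each row depends on all of the noise.

For classical mixtures the problem is well understood. Spectral clustering has optimal error rates under Gaussian and sub-Gaussian noise \citep{loffler,zhangzhou}. The hollowed Gram matrix gives the sharp threshold for two components in high dimensions \citep{ndaoud,afw}. For more components, semidefinite relaxations are analyzed in \citep{giraud,chenyang,chenyang26}.

In analogy with degree correction in networks \citep{karrer}, Qing \citep{qing} gave each observation its own scale and called the result the individual-heterogeneous sub-Gaussian mixture model (Ih-GMM). The main theorem of \citep{qing} states that a row-normalized spectral method, IhSC, recovers the labels exactly. Its proof takes the row-wise eigenvector bound from Theorem~1 of \citep{cai}. That result also covers missing data, and its own proof uses ten lemmas and more than twenty pages.

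We show that much less is needed. Our contributions are the following.
\begin{itemize}
\item \emph{A short, self-contained proof.} Two applications of the Davis--Kahan inequality reduce the row-wise error to a spectral norm and the norm of one projected vector. A single net bound controls both. We take only textbook facts for granted.
\item \emph{A complete $K$-means step.} The proof in \citep{qing} ends when each point is closest to its own ideal center. This alone does not determine the $K$-means partition, and we supply the missing argument.
\item \emph{Weaker conditions.} The same proof needs no incoherence, no lower bound on the dimension beyond the number of clusters, and no independence among the coordinates of a noise vector.
\end{itemize}
The leave-one-out device itself is well known \citep{zhongboumal,afwz,ccfm}. Section~\ref{sec:prior} gives the source of each ingredient.

Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm and state the projector inequality. Section~\ref{sec:er} states the recovery theorems, and Section~\ref{sec:con} concludes. All proofs are in the appendices. The algorithm is unchanged, so we refer to \citep{qing} for experiments.

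\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_k(\cdot)$ for the $k$-th largest singular value, and $e_i$ for the standard basis vectors. The operator $\cH$ replaces the diagonal of a matrix by zeros, and $\diag(B)=B-\cH(B)$. For $S\subseteq[n]=\{1,\dots,n\}$, let $J_S=\sum_{i\in S}e_ie_i^\top$, and let $J_{-i}=I-e_ie_i^\top$. For symmetric $B$, let $\Pi(B)$ be the rank-$K$ orthogonal projector onto the eigenvectors of the $K$ largest eigenvalues, with ties broken by a fixed measurable rule. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. We write $a\gg b$ if $a\ge Cb$ for a sufficiently large absolute constant $C$, which covers the case $a/b\to\infty$.

\section{The Individual-heterogeneous sub-Gaussian Mixture Model}\label{sec:model}
Fix $K\ge2$ centers $\Theta=[\theta_1,\dots,\theta_K]\in\R^{p\times K}$, labels $z\in[K]^n$, and scales $\omega_1,\dots,\omega_n>0$. Under the Ih-GMM we observe
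\[
x_i=\omega_i\theta_{z_i}+\eps_i,\qquad i\in[n].
\]
With the observations as columns, this reads $X=P+E\in\R^{p\times n}$, where $P=\mathbb E X$. The vectors $\eps_i$ are independent. In \citep{qing}, each has independent centered entries of sub-Gaussian norm at most $\eta$. By \citep[Proposition~2.5.2]{vershynin}, this implies
\begin{equation}\label{eq:subg}
\mathbb E\exp\langle v,\eps_i\rangle\le\exp(C_0\eta^2\|v\|^2)\qquad\text{for all }v\in\R^p,
\end{equation}
with an absolute constant $C_0$. We use only \eqref{eq:subg} and independence across $i$.

Let $n_k\ge1$ be the size of class $k$. The parameters of \citep{qing} are
\[
\Delta=\min_{k\ne l}\|\theta_k-\theta_l\|,\qquad
\kappa=\frac{\sigma_1(\Theta)}{\sigma_K(\Theta)},\qquad
\beta=\frac{Kn_{\min}}{n},\qquad
\tau=\frac{n_{\max}}{n_{\min}},\qquad
d=\max\{n,p\}.
\]
As there, $\kappa$ is finite, so $\Theta$ has rank $K$. We add the abbreviations
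\[
\rho=\frac{\omega_{\max}}{\omega_{\min}},\qquad s=\omega_{\min}\sigma_K(\Theta),\qquad L=K+\log d.
\]
The loss $\ell(\hat z,z)$ is the number of indices at which $\hat z$ and $z$ differ, minimized over permutations of the labels.

\section{Spectral Clustering Algorithm}\label{sec:alg}
If $U$ has orthonormal columns, then $UU^\top e_i$ is the image of the $i$-th row of $U$ under an isometry. We may therefore study columns of projectors in place of rows of eigenvector matrices, and no aligning rotation is needed.

\subsection{Ideal Case}
Put $\tilde n_k=\sum_{i:z_i=k}\omega_i^2$ and $u_k=\tilde n_k^{-1/2}\sum_{i:z_i=k}\omega_ie_i$. The vectors $u_1,\dots,u_K$ are orthonormal. The first lemma collects elementary facts about the signal, versions of which appear in \citep{qing}.

\begin{lem}\label{lem:signal}
The projector $\Pi=\Pi(P^\top P)$ satisfies $P\Pi=P$ and $\Pi e_i=r_iu_{z_i}$ with $r_i\ge1/(\rho\sqrt{n_{\max}})$. Moreover,
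\[
\sigma_K(P)\ge s\sqrt{n_{\min}},\qquad
\|P\|\le\rho\kappa s\sqrt{n_{\max}},\qquad
\|Pe_i\|\le\rho\kappa s,\qquad
\omega_{\min}\Delta\le\sqrt2\,\kappa s.
\]
\end{lem}
Thus normalizing the columns of $\Pi$ maps all of class $k$ to the single point $u_k$.

\subsection{Real Case}
The algorithm of \citep{qing} uses the hollowed Gram matrix in place of $P^\top P$.

\begin{algorithm}[!ht]
\caption{IhSC \citep{qing}}\label{alg}
\begin{algorithmic}[1]
\State Form $G=\cH(X^\top X)$.
\State Collect $K$ leading orthonormal eigenvectors of $G$ in $\hat U\in\R^{n\times K}$.
\State Scale every row of $\hat U$ to unit length.
\State Return the labels $\hat z$ that $K$-means gives to these rows.
\end{algorithmic}
\end{algorithm}

Here $K$-means on points $y_1,\dots,y_n$ returns any minimizer of $\sum_i\|y_i-m_{\hat z_i}\|^2$ over labels $\hat z\in[K]^n$ and centers $m_1,\dots,m_K$. Our results also hold for Lloyd's algorithm with farthest-point seeding, as noted after Lemma~\ref{lem:kmeans}. Eigenvalues may be ordered by value or by absolute value, since both orders select the same eigenspace on the event used below.

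The next lemma replaces the perturbation theory of \citep{cai}. It is deterministic and involves no condition number.

\begin{lem}\label{lem:row}
Let $A\in\R^{n\times n}$ be symmetric of rank $K$, with all nonzero eigenvalues at least $\lambda>0$. Let $W$ be symmetric with $\|W\|\le\lambda/4$. For $i\in[n]$, put
\[
\Pi=\Pi(A),\qquad \hat\Pi=\Pi(A+W),\qquad \Pi_i=\Pi(A+J_{-i}WJ_{-i}).
\]
Then
\[
\|(\hat\Pi-\Pi)e_i\|\le\frac{8\|W\|\,\|\Pi e_i\|+2\|\Pi_iWe_i\|}{\lambda}.
\]
\end{lem}

We apply it with $A=P^\top P$ and $A+W=G$. Then $\Pi_i$ does not depend on $\eps_i$, and the main part of $\Pi_iWe_i$ is $\Pi_iJ_{-i}X^\top\eps_i$. This is a sub-Gaussian vector multiplied by an independent matrix of rank at most $K$ and norm at most $\|X\|$. Its norm is therefore $O(\eta\|X\|\sqrt L)$ with high probability. This simple estimate suffices for every ratio $p/n$.

\section{Exact Recovery}\label{sec:er}
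One more parameter is needed to state the theorem of \citep{qing}.

\begin{defin}
Let $P=V\Sigma U^\top$ be a compact singular value decomposition. The incoherence of $P$ is
\[
\mu=\max\Bigl\{\frac{np\max_{j,i}P_{ji}^2}{\|P\|_F^2},\ \frac nK\max_i\|U^\top e_i\|^2,\ \frac pK\max_j\|V^\top e_j\|^2\Bigr\}.
\]
\end{defin}
We use only that $\mu\ge1$, which follows from $\|U\|_F^2=K$.

\begin{thm}[Theorem~1 of \citep{qing}]\label{thm:qing}
Suppose that
\begin{equation}\label{eq:size}
np\gg\mu^2\tau^4\kappa^8\rho^8K^2\log^4d,\qquad
p\gg\mu\tau^4\kappa^8\rho^8K\log^2d,\qquad
n\gg\frac{\tau^{4/3}\kappa^{8/3}\rho^{14/3}\mu^{1/3}}{\beta^{2/3}}Kn_{\max}^{1/3},
\end{equation}
and
\begin{equation}\label{eq:sep}
\Delta\gg\frac{\kappa^2\eta\rho^{3/2}\tau^{1/2}\mu^{1/4}}{\omega_{\min}\beta^{1/2}}\Bigl(\frac{Kpn_{\max}}{n^2}\Bigr)^{1/4}\sqrt{K\log d},\qquad
\Delta\gg\frac{\kappa^4\eta\rho^4\sqrt{\tau^3\mu}}{\omega_{\min}\beta^{1/2}}K\sqrt{\frac{n_{\max}\log d}{n}}.
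\end{equation}
Then the output of Algorithm~\ref{alg} satisfies $\ell(\hat z,z)=0$ with probability at least $1-O(d^{-10})$.
\end{thm}

We prove the following stronger statement, from which Theorem~\ref{thm:qing} follows by substitution.

\begin{thm}\label{thm:main}
Suppose that
\begin{equation}\label{eq:main}
n_{\min}\gg\rho^6\kappa^4\tau^2,\qquad
\frac{s^2}{\eta^2}\gg\rho^4\kappa^2\tau^3L+\rho\tau\sqrt{\frac{pL}{n_{\min}}}.
\end{equation}
Then the output of Algorithm~\ref{alg} satisfies $\ell(\hat z,z)=0$ with probability at least $1-3d^{-10}$.
\end{thm}

The first condition makes the signal lost by hollowing negligible. The two terms in the second condition control the parts of $G$ that are linear and quadratic in the noise. For well-behaved parameters, the conditions simplify.

\begin{cor}\label{cor}
If $\tau$, $\kappa$ and $\rho$ are bounded by absolute constants, then the conclusion of Theorem~\ref{thm:main} holds whenever
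\[
n\gg K,\qquad
\frac{\omega_{\min}\Delta}{\eta}\gg\sqrt{K+\log d}+\Bigl(\frac{pK(K+\log d)}{n}\Bigr)^{1/4}.
\]
\end{cor}

\subsection{Comparison with Prior Work}\label{sec:prior}
The only earlier proof of Theorem~\ref{thm:qing} that we know is the one in \citep{qing}. Table~\ref{tab} compares it with ours.

\begin{table}[!ht]
\centering\footnotesize
\caption{The two proofs. The last two rows assume that $\tau,\kappa,\eta$ and all $\omega_i$ are of order one, and for \citep{qing} also $\mu$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
 & \citep{qing}, through \citep{cai} & This paper\\
\midrule
Row-wise bound & Theorem~1 of \citep{cai} & Lemmas~\ref{lem:row} and~\ref{lem:net}\\
Left out in the analysis & an observation, then also a feature & an observation\\
Incoherence & needed & not needed\\
Sample sizes & $np\gg K^2\log^4d$, $p\gg K\log^2d$, $n\gg K$ & $n\gg K$\\
Required order of $\Delta$ & $\sqrt{K\log d}\,\max\{1,(p/n)^{1/4}\}$ & $\sqrt L+(pKL/n)^{1/4}$\\
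\bottomrule
\end{tabular}
\end{table}

\begin{description}
\item[\normalfont\emph{Row-wise perturbation:}]
Zeroing one row and column of the perturbation comes from \citep{zhongboumal,afwz}. Lemma~\ref{lem:row} follows the plan of the rank-one argument in \citep[Chapter~4]{ccfm}, carried out for projectors of any rank. Leave-one-out bounds for projectors appear in \citep{zhangzhou}, and general row-wise bounds with applications to perfect clustering appear in \citep{pensky}. The work closest to ours in method is \citep{afw}. It studies the hollowed Gram matrix of independent sub-Gaussian vectors, and it also uses that the embedding of $x_i$ is nearly linear in $\eps_i$ when the other observations are fixed. It proves a first-order expansion of the aligned eigenvectors, which gives sharp error exponents. Theorem~\ref{thm:qing} does not require such an expansion.

\item[\normalfont\emph{Concentration:}]
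The net bound and the decoupling identity that we use are standard \citep[Sections~4.4 and~6.1]{vershynin}. Since \eqref{eq:subg} depends on $v$ only through $\|v\|$, we never have to show that a vector is spread over the features. This is why the leave-two-out step of \citep{cai} and the incoherence disappear. Assumption~2 of \citep{cai} also asks for bounded or symmetric noise entries, which the Ih-GMM does not guarantee. Our proof needs neither.

\item[\normalfont\emph{The $K$-means step:}]
In \citep{qing}, exact recovery is inferred from a uniform error below $\sqrt2/2$. For unbalanced classes, no constant error bound is enough. Take $K=2$, put one point at $u_2$, and put $m$ points at each of two unit vectors close to $u_1$. The cost of the true partition grows linearly in $m$, while a partition that splits the large class costs at most $4$. Lemma~\ref{lem:kmeans} shows that an error of $1/(10\sqrt\tau)$ suffices. Its proof is close to an argument of K{\l}opotek \citep{klopotek} for equal class sizes, which loses a factor $\sqrt K$. We avoid that loss by a count of the kind used in local search \citep{kanungo}.

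\item[\normalfont\emph{The separation condition:}]
For equal-sized classes with $N(0,I)$ noise and all $\omega_i=1$, the sharp threshold is $\Delta^2=4\bigl(1+\sqrt{1+Kp/(n\log n)}\bigr)\log n$ when $K$ grows slowly \citep{chenyang,chenyang26}. Corollary~\ref{cor} has this order when $K+\log p\lesssim\log n$. It does not give the constant, and unlike those results it requires well-conditioned centers.
\end{description}

\section{Conclusion}\label{sec:con}
Exact recovery by IhSC follows from three short lemmas on projectors, nets and $K$-means, under weaker conditions than those of \citep{qing}. We have not tried to optimize the powers of $\rho$, $\kappa$ and $\tau$ in \eqref{eq:main}. Finding the best dependence on these parameters is a natural next question.

\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:signal}}
\begin{proof}
We have $P=\Theta D[u_1,\dots,u_K]^\top$, where $D$ is diagonal with entries $\sqrt{\tilde n_k}\in[\omega_{\min}\sqrt{n_{\min}},\,\omega_{\max}\sqrt{n_{\max}}]$. Since $\omega_{\max}\|\Theta\|=\rho\kappa s$, the bounds on $\sigma_K(P)$ and $\|P\|$ follow, as does the bound on $\|Pe_i\|=\omega_i\|\theta_{z_i}\|$. The row space of $P$ is spanned by the $u_k$. Hence $\Pi=\sum_ku_ku_k^\top$, $P\Pi=P$, and $r_i=\omega_i/\sqrt{\tilde n_{z_i}}\ge1/(\rho\sqrt{n_{\max}})$. Finally, $\Delta\le\|\Theta(e_1-e_2)\|\le\sqrt2\,\kappa\sigma_K(\Theta)$.
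\end{proof}

\subsection{Proof of Lemma~\ref{lem:row}}
\begin{proof}
Rescale so that $\lambda=1$. Put $W_i=J_{-i}WJ_{-i}$, $w=We_i$ and $r=\|\Pi e_i\|$, and note that $\|W_i\|\le\|W\|\le\frac14$. By Weyl's inequality, each of $A$, $A+W_i$ and $A+W$ has $K$ eigenvalues at least $\frac34$ and all others in $[-\frac14,\frac14]$. Any two such matrices $B,B'$, with $Q=\Pi(B)$ and $Q'=\Pi(B')$, satisfy the Davis--Kahan inequality \citep{dk}
\begin{equation}\label{eq:dk}
\|Q-Q'\|\le2\|(B-B')Q'\|.
\end{equation}
Indeed, $Y=(I-Q)Q'$ satisfies $YB'-BY=(I-Q)(B'-B)Q'$, with $\|YB'\|\ge\frac34\|Y\|$ and $\|BY\|\le\frac14\|Y\|$. Also $\|Q-Q'\|=\|Y\|$, because the projectors have equal rank.

We first compare $\Pi_i$ with $\Pi$. Let $v=e_i-\Pi e_i$. Since $Av=0$ and $W_ie_i=0$,
\[
\tfrac34\|\Pi_iv\|\le\|(A+W_i)v\|=\|W_i\Pi e_i\|\le\|W\|r.
\]
By \eqref{eq:dk}, $\|\Pi_i-\Pi\|\le2\|W\|$. Hence
\begin{equation}\label{eq:first}
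\|(\Pi_i-\Pi)e_i\|=\|\Pi_iv+(\Pi_i-\Pi)\Pi e_i\|\le4\|W\|r,
\end{equation}
and in particular $\|\Pi_ie_i\|\le2r$.

We next compare $\hat\Pi$ with $\Pi_i$. Since $W-W_i=e_iw^\top+J_{-i}we_i^\top$, inequality \eqref{eq:dk} gives
\begin{equation}\label{eq:second}
\|\hat\Pi-\Pi_i\|\le2\|\Pi_iw\|+2\|w\|\,\|\Pi_ie_i\|\le2\|\Pi_iw\|+4\|W\|r.
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $A=P^\top P$, $W=G-A$ and $\lambda=s^2n_{\min}\le\sigma_K(P)^2$. Define $\Pi,\hat\Pi,\Pi_i$ as in Lemma~\ref{lem:row}. From $X^\top X-A=X^\top E+E^\top P$ and $P=P\Pi$, we get
\begin{align}
W&=\cH(X^\top E)+\cH(E^\top P)-\diag(A),\label{eq:W}\\
We_i&=J_{-i}X^\top\eps_i+J_{-i}E^\top P\,\Pi e_i-A_{ii}e_i.\label{eq:Wi}
\end{align}
For $j\ne l$, a quarter of all sets $S\subseteq[n]$ contain $l$ but not $j$. Hence
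\begin{equation}\label{eq:dec}
\cH(X^\top E)=\frac4{2^n}\sum_{S\subseteq[n]}J_{S^c}X^\top EJ_S.
\end{equation}

\paragraph{Bounding the noise}
The matrix $J_{S^c}X^\top$ depends only on $(\eps_j)_{j\notin S}$. The entry $W_{jl}$ depends only on $\eps_j$ and $\eps_l$, so $\Pi_iJ_{-i}X^\top$ depends only on $(\eps_j)_{j\ne i}$. We may thus apply Lemma~\ref{lem:net} to $I_p$ and $P^\top$, and conditionally to these two families of matrices. With $t=11\log d$, it gives
\begin{align*}
\|E\|&\lesssim\eta\sqrt d, &
\max_S\|J_{S^c}X^\top EJ_S\|&\lesssim\eta\|X\|\sqrt{n+t},\\
\|P^\top E\|&\lesssim\eta\|P\|\sqrt{n+t}, &
\max_i\|\Pi_iJ_{-i}X^\top\eps_i\|&\lesssim\eta\|X\|\sqrt L.
\end{align*}
For the maximum over the $2^n$ sets $S$, we used $t+n$ in place of $t$. All four bounds hold with probability at least $1-(n+3)e^{-t}\ge1-3d^{-10}$. The rest of the proof takes place on this event.

Put $M=\|P\|+\eta\sqrt d$ and $b=(\rho\kappa s)^2$. Then $\|X\|\lesssim M$, and $0\le A_{ii}\le b$ by Lemma~\ref{lem:signal}. Also $n+t\lesssim n_{\max}L$, because $n\le Kn_{\max}$. Since $\cH$ at most doubles the spectral norm, \eqref{eq:W}--\eqref{eq:dec} yield
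\[
\|W\|\lesssim\eta M\sqrt{n_{\max}L}+b,\qquad
\|\Pi_iWe_i\|\lesssim\eta M\sqrt L+\eta M\sqrt{n_{\max}L}\;r_i+b.
\]
Using $1\le\rho\sqrt{n_{\max}}\,r_i$, we conclude that
\begin{equation}\label{eq:delta}
\|W\|\lesssim\delta\lambda,\qquad
\|\Pi_iWe_i\|\lesssim\delta\lambda r_i,\qquad\text{where}\quad
\delta=\frac{\rho\sqrt{n_{\max}}}{\lambda}\bigl(\eta M\sqrt L+b\bigr).
\end{equation}

\paragraph{Using the conditions}
Since $\|P\|\le\rho\kappa s\sqrt{n_{\max}}$,
\[
\sqrt\tau\,\delta\le
\frac{\rho^2\kappa\tau^{3/2}\eta\sqrt L}{s}
+\frac{\rho\tau\eta^2}{s^2}\sqrt{\frac{dL}{n_{\min}}}
+\frac{\rho^3\kappa^2\tau}{\sqrt{n_{\min}}}.
\]
By \eqref{eq:main}, the first and third terms are small, and so is the second if $d=p$. If $d=n$, then $d/n_{\min}\le\tau L$, so the second term is at most the square of the first. Thus $\sqrt\tau\,\delta$ is below any prescribed absolute constant once the constants in \eqref{eq:main} are large enough.

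\paragraph{Recovering the labels}
By \eqref{eq:delta}, we now have $\|W\|\le\lambda/4$, and Lemma~\ref{lem:row} gives
\[
\|\hat\Pi e_i-r_iu_{z_i}\|\le\frac{r_i}{20\sqrt\tau}\qquad\text{for all }i.
\]
In particular $\hat\Pi e_i\ne0$. Put $y_i=\hat\Pi e_i/\|\hat\Pi e_i\|$. Nonzero vectors satisfy $\bigl\|x/\|x\|-x'/\|x'\|\bigr\|\le2\|x-x'\|/\|x'\|$, so
\[
\|y_i-u_{z_i}\|\le\frac1{10\sqrt\tau}\qquad\text{for all }i.
\]
As $\hat\Pi=\hat U\hat U^\top$, the $y_i$ are the images of the normalized rows of $\hat U$ under the isometry $\hat U:\R^K\to\R^n$. The two point sets therefore have the same $K$-means labelings, and Lemma~\ref{lem:kmeans} gives $\ell(\hat z,z)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:qing}}
\begin{proof}
We verify \eqref{eq:main}, using $\beta n/K=n_{\min}$ and $\mu,\tau,\kappa,\rho\ge1$. Cubing the last condition in \eqref{eq:size} gives
\[
n_{\min}^2\,\frac nK\gg\tau^4\kappa^8\rho^{14}\mu\,n_{\max}.
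\]
Since $n/K\le n_{\max}$, this implies $n_{\min}\gg\rho^6\kappa^4\tau^2$. By Lemma~\ref{lem:signal}, $s^2\ge\omega_{\min}^2\Delta^2/(2\kappa^2)$. Squaring the two conditions in \eqref{eq:sep} therefore gives
\[
\frac{s^2}{\eta^2}\gg\kappa^2\rho^3\tau^{3/2}\mu^{1/2}\sqrt{\frac{pK\log^2d}{n_{\min}}},\qquad
\frac{s^2}{\eta^2}\gg\kappa^6\rho^8\tau^4\mu\,K\log d.
\]
Since $L\lesssim K\log d\lesssim K\log^2d$, these imply the second condition in \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Substitute $n_{\min}\ge n/(\tau K)$ and $s\ge\omega_{\min}\Delta/(\sqrt2\,\kappa)$ into \eqref{eq:main}.
\end{proof}

\section{Technical lemmas}

\begin{lem}\label{lem:net}
Let $B$ be a fixed matrix with $p$ columns and rank at most $q$. Let $S\subseteq[n]$ and $t>0$. With probability at least $1-e^{-t}$,
\[
\|BEJ_S\|\lesssim\eta\|B\|\sqrt{q+|S|+t}.
\]
\end{lem}
\begin{proof}
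Assume $B\ne0$ and $S\ne\emptyset$. The unit spheres of the column spaces of $B$ and $J_S$ have $\frac14$-nets of sizes at most $9^q$ and $9^{|S|}$. We have $\|BEJ_S\|\le2\max_{u,v}u^\top BEv$, where $u$ and $v$ range over these nets \citep[Sections~4.2 and~4.4]{vershynin}. By \eqref{eq:subg} and independence, each $\xi=u^\top BEv=\sum_{j\in S}v_j\langle B^\top u,\eps_j\rangle$ satisfies $\mathbb Ee^{a\xi}\le\exp(C_0a^2\eta^2\|B\|^2)$ for all real $a$. Hence $\mathbb P\bigl(\xi>2\eta\|B\|\sqrt{C_0x}\bigr)\le e^{-x}$ for $x>0$. Take $x=(q+|S|)\log9+t$ and apply the union bound.
\end{proof}

\begin{lem}\label{lem:kmeans}
If $\|y_i-u_{z_i}\|\le1/(10\sqrt\tau)$ for all $i$, then every minimizer $(\hat z,m_1,\dots,m_K)$ of $\sum_i\|y_i-m_{\hat z_i}\|^2$ satisfies $\ell(\hat z,z)=0$.
\end{lem}
\begin{proof}
Call class $k$ \emph{covered} if some $m_j$ lies within $0.5$ of $u_k$, and let $q$ be the number of uncovered classes. A minimizer assigns each point to a nearest center. For a point of a covered class $k$, that center is within $0.6$ of the point, hence within $0.7$ of $u_k$. Since $2\cdot0.7<\sqrt2$, no two covered classes share a label. There are $K-q$ covered classes and $K$ labels, so at most $q$ covered classes receive more than one label.

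Compare the minimizer, class by class, with the true labeling centered at the class means. A covered class with one label costs at least as much under the minimizer as under the truth, because the mean is the best single center. At most $2q$ classes remain. Under the truth, each costs at most $n_{\max}/(100\tau)=0.01\,n_{\min}$. Under the minimizer, each of the $q$ uncovered classes costs at least $(0.5-0.1)^2n_{\min}$. Optimality gives $0.16\,q\le0.02\,q$, so $q=0$. Thus every class receives exactly one label, and no two classes share a label.
\end{proof}

Under the hypothesis of Lemma~\ref{lem:kmeans}, distances are at most $0.2$ within a class and at least $1.2$ between classes, and the same bounds hold between points and class means. Farthest-point seeding therefore picks one point from each class. From these seeds, Lloyd's algorithm reaches the true partition in one step and stays there.

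\end{document}
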